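# Privacy in Index Coding: The Worst-Case Cost of $k$-Limited-Access Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-limited-access scheme re-encodes a binary linear index code of length $T$ so that each of $n$ clients, whose decoding vectors are distinct, combines at most $k$ transmissions. Karmoose, Song, Cardone and Fragouli introduced these schemes and determined the order of their length when $n=\Theta(2^T)$ or $k\ge T/2$. We study the length required by the worst coding matrix. For all $2\le k\le T\le n<2^T$, we show that it is within absolute constant factors of
$$\frac{nk}{T}\log_2\Big(1+\frac{T2^{T/k}}{n}\Big).$$
When $n=o(T2^{T/k})$, we also find the leading constant, uniformly in $k$: the length is $(1+o(1))\,n\frac{T-kL}{T-L}$, where $L=\log_2(n/T)$. Deterministic polynomial time constructions attain the first bound, and attain the second within any fixed factor $1+\epsilon$.

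## I. Introduction

Index coding [2] saves bandwidth by mixing the messages that different clients request. The mixing coefficients, however, tell each client something about what the others want and hold. To limit this leakage, Karmoose et al. [1] proposed replacing the $T$ transmissions of a given index code with $T_k$ new ones, of which each client needs at most $k$. Their main result [1, Theorem IV.1] gives
$$\max\{T,T^\star\}\le T_k\le\min\{n,\;k2^{\lceil T/k\rceil}\},\qquad T^\star=\min\Big\{s:\sum_{i=1}^k\binom si\ge n\Big\},\tag{1}$$
together with $T_k\le T+1$ for $k\ge\lceil T/2\rceil$. The two sides of (1) can be far apart. For fixed $k$ and $T^k\le n\le 2^{T/k}$, they have orders $n^{1/k}$ and $n$.

The upper bound in (1) either serves each client separately or sends a table that is independent of the clients. To see why combining the two ideas helps, let $k=2$ and $T=3h$, and cut each decoding vector into three blocks of length $h$. The server sends all vectors supported on the second block and all vectors supported on the third. It then pairs clients whose first blocks agree. For a pair $(p,x,y)$, $(p,x',y')$, it sends only $(p,x,y')$. The first client adds $(0,0,y+y')$ and the second adds $(0,x+x',0)$. This takes at most $n/2+3\cdot2^h$ transmissions. For $n=T2^h$, that is about half of the upper bound in (1), and our results show that it is asymptotically optimal in the worst case.

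We ask how far this idea can be taken for general $n$, $T$ and $k$. Our contributions are the following.

- We determine the worst-case length up to absolute constants for all $2\le k\le T\le n<2^T$. The term $k2^{\lceil T/k\rceil}$ has the optimal worst-case order exactly when $n=\Omega(T2^{T/k})$.
- For $n=o(T2^{T/k})$, we determine the worst-case length up to a factor $1+o(1)$, whether $k$ is fixed or growing. For each fixed accuracy, the schemes are built in deterministic polynomial time.
- If in addition $n$ is superpolynomial in $T$, we determine the worst-case saving over uncoded transmission up to a factor $1+o(1)$, even when that saving is $o(n)$.

Section II formulates the problem. Section III states the main theorem and gives the constructions. Section IV treats small values of $k$ and $n$. Section V discusses related work and Section VI concludes. The converse bounds and one auxiliary lemma are proved in the appendices.

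## II. Notation and Problem Formulation

**Notation.** We write $V=\mathbb F_2^T$ and $[a]=\{1,\dots,a\}$. Logarithms are binary, $\mathrm e$ is Euler's number, and $B(s)=\sum_{i=0}^k\binom si$. Throughout, $2\le k\le T\le n<2^T$.

**Problem Formulation.** We use the model of [1]. A coding matrix $\mathbf A$ with $T$ independent rows is given. Client $i$ must reconstruct $g_i\mathbf A$, where $g_1,\dots,g_n$ are distinct nonzero vectors spanning $V$. The server uses a new coding matrix $\mathbf{PA}$, and each $g_i$ must be a sum of at most $k$ rows of $\mathbf P$.

We identify clients with the vectors $g_i$ and transmissions with the rows of $\mathbf P$. A set of vectors *serves* $\mathcal G\subseteq V$ if each element of $\mathcal G$ is a sum of at most $k$ of them. Repeated summands are harmless, since they cancel. Let $T_k(\mathcal G)$ be the least size of a set serving $\mathcal G$, and let
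$$\tau=\tau(n,T,k)=\max\{T_k(\mathcal G):\ \mathcal G\subseteq V\setminus\{0\},\ |\mathcal G|=n,\ \mathcal G\text{ spans }V\}.$$
Our converse bounds concern this re-encoding problem, in which the vectors $g_i$ are prescribed.

Dropping the spanning condition does not change $\tau$. Indeed, a set of rank $T'<T$ is supported on $T'$ coordinates after a change of basis. Since $n\ge T$, the other coordinates can be refilled to give rank $T$. Erasing them from a scheme for the new set gives a scheme for the old one.

**Parameters.** Define
$$\lambda=\frac{T2^{T/k}}n,\qquad \gamma=\log\lambda,\qquad L=\log\frac nT,\qquad \rho=\frac{T-kL}{T-L},\qquad \Psi=\frac{nk}T\log(1+\lambda).$$
Then $T=k(L+\gamma)$. If $\lambda>1$, we have $0\le L<T/2$ and $0<\rho\le1$. With $w^*=(T-L)/(k-1)$, we then also have
$$\frac{k\gamma}T\le\rho\le\frac{2k\gamma}T,\qquad L=(1-\rho)w^*,\qquad \rho w^*\ge\gamma.\tag{2}$$
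The block scheme of [1] cuts the coordinates into $k$ nearly equal blocks and sends every vector supported on one block. For all parameters, it gives
$$\tau\le k2^{\lceil T/k\rceil}\le 2\lambda nk/T.\tag{3}$$

## III. Construction of Worst-Case Optimal Schemes

**Theorem III.1.** *Let $2\le k\le T\le n<2^T$.*

*(a) There is an absolute constant $C$ such that*
$$\Psi/5\le\tau\le C\Psi.$$
*For every instance, a scheme of length at most $C\Psi$ can be constructed deterministically in time polynomial in $n$.*

*(b) For every $\epsilon>0$ there is $\Lambda$, depending only on $\epsilon$, such that $\lambda\ge\Lambda$ implies*
$$(1-\epsilon)\rho n\le\tau\le(1+\epsilon)\rho n.$$
*For every such instance, a scheme of length at most $(1+\epsilon)\rho n$ can be constructed deterministically in time $n^{O_\epsilon(1)}$.*

*(c) Let $\sigma=\min\{s:B(s)\ge2^T\}$. Then $\tau\ge2^{-4\lambda}(\sigma-1)$.*

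**Proof:** The upper bounds are proved in Section III-A, using a lemma proved in Section IV-A. The lower bounds are proved in Appendix B. ∎

We compare the theorem with (1) in three regimes.

First, fix $k$ and $0<\alpha<1/k$, and let $n=\lfloor2^{\alpha T}\rfloor$ with $T\to\infty$. Part (b) gives
$$\tau=\Big(\frac{1-k\alpha}{1-\alpha}+o(1)\Big)n,$$
which improves both sides of (1). The lower bound in (1) is worded in [1] as a necessary and sufficient condition. The proof there establishes necessity, and this example shows that the condition is not sufficient.

Second, let $n=\lfloor k2^{T/k}\rfloor$ with $T/k\to\infty$. The upper bound in (1) is $n$, whereas $\tau=\Theta\big(n\frac kT\log\frac Tk\big)=o(n)$.

Third, $\sigma$ is the value of $T^\star$ for $n=2^T-1$. Part (c) shows that $(1-o(1))\sigma$ transmissions are already needed in the worst case once $n/(T2^{T/k})\to\infty$.

### A. Proof of the Upper Bounds in Theorem III.1

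We use two lemmas. The first is a deterministic form of the construction in [4, Theorem 1.2], and is proved in Appendix A. The second is the main technical step, and is proved in Section IV-A.

**Lemma III.2.** *Let $w,d,j$ be positive integers with $2^{w-jd}\ge2j^3w$. Given a list of nonempty subsets of $\mathbb F_2^w$, each of size at most $j$, one can find a set $U$ with $|U|\le2^{w-d+1}$ that contains a translate of each of them. The algorithm is deterministic and polynomial in $2^w$ and the length of the list.*

**Lemma III.3.** *Fix integers $k\ge2$ and $1\le a<b$, and fix $0<\eta\le1$. Let $T$ be sufficiently large, and let $N$ be a power of two with*
$$N^{kb-a}\ge2^{(b-a+1/2)T}.\tag{4}$$
*Then any $bN$ distinct vectors of $V$ contain a nonempty subset $\mathcal G'$ with $T_k(\mathcal G')\le(a/b+\eta)|\mathcal G'|$. The subset and such a scheme can be found deterministically in time $2^{O(T)}$.*

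Fix $0<\epsilon\le1/4$. We construct schemes of length at most $(1+4\epsilon+o(1))\rho n$, where $o(1)$ tends to zero as $\lambda\to\infty$, uniformly in $n$, $T$ and $k$. Rescaling $\epsilon$ then gives the upper bound in (b). Note that $n\ge T\ge2\gamma\to\infty$.

If $\rho\ge1-\epsilon$, sending the $n$ client vectors suffices. Three cases remain.

**Case I: $\rho\le\epsilon$.** Set
$$h=\lceil L\rceil,\qquad w=\lceil w^*\rceil,\qquad d=\lceil\rho w^*\rceil,\qquad j=\lfloor(1-\epsilon)/\rho\rfloor.$$
By (2), we have $w\ge\gamma$, $w-d\le L+1$ and $j\le1/\rho\le w/\gamma$. Hence, for large $\gamma$,
$$jd\le(1-\epsilon)(w^*+1/\rho)\le(1-\epsilon)(1+1/\gamma)w\le(1-\epsilon/2)w.$$
It follows that $2^{w-jd}\ge2w^4\ge2j^3w$ for large $\gamma$.

Since $h+(k-1)w\ge T$, we may pad the vectors with zeros and cut each into a prefix of length $h$ and $k-1$ blocks of length $w$. The padded coordinates are deleted from the final scheme. Split the clients into at most $n/j+2^h$ groups, each consisting of at most $j$ clients with a common prefix. For every group and block, list the set of values that the group takes on that block. Apply Lemma III.2 to this list.

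For each block, the server sends all elements of $U$, placed in that block with zeros elsewhere. It also sends one vector $x$ per group. The prefix of $x$ is the prefix of the group, and each block of $x$ is a shift that moves the group's values into $U$. Each member of the group is then the sum of $x$ and $k-1$ table vectors.

Since $j\ge(1-2\epsilon)/\rho$ and $k2^L=nk/T\le\rho n/\gamma$, the length is at most
$$\frac nj+2^h+(k-1)2^{w-d+1}\le\frac{\rho n}{1-2\epsilon}+4k2^L\le\Big(1+4\epsilon+\frac4\gamma\Big)\rho n.$$
The running time is polynomial because $2^w\le2\cdot2^{L/(1-\rho)}\le2n^2$.

In the other two cases, $\epsilon<\rho<1-\epsilon$. Choose an integer $b$, depending only on $\epsilon$, with $(\log b+3)/b\le\epsilon^2$. Put $a=\lceil\rho b\rceil+1$. Then
$$\rho b+1\le a<\rho b+2<b,\qquad L\ge\epsilon\gamma,\qquad \frac TL=1+\frac{k-1}{1-\rho}.\tag{5}$$

**Case II: $\epsilon<\rho<1-\epsilon$ and $k\ge4b^2$.** Let $c=a+\lceil\log b\rceil\le2b$. There are vectors $z_i\in\mathbb F_2^c$, $i\in\mathbb Z_b$, of which any $a$ cyclically consecutive ones are independent. Indeed, a random choice violates each of these $b$ conditions with probability less than $2^{a-c}\le1/b$. As $b$ is a constant, exhaustive search finds such vectors.

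Cut the coordinates into $M\le T/L+1$ cells of length at most $\lceil L\rceil$. Send all vectors supported on one cell. There are at most $M2^{\lceil L\rceil}\le4n/L$ of them.

Divide the clients into groups $(g_i)_{i\in\mathbb Z_b}$, completing the last group with zero vectors. For each group, choose a $c\times T$ matrix $\mathbf X$ such that, on cell number $\mu$,
$$z_i\mathbf X=g_i\qquad\text{for }i=\mu+1,\dots,\mu+a\pmod b.$$
These systems are solvable by independence. Send the $c$ rows of $\mathbf X$.

By (5), the number of cells on which $g_i+z_i\mathbf X$ is nonzero is at most
$$(b-a)\Big\lceil\frac Mb\Big\rceil\le\Big(1-\rho-\frac1b\Big)\Big(\frac{k-1}{1-\rho}+2\Big)+b\le k-\frac kb+b+2.$$
Each client therefore uses at most $k-k/b+3b+2\le k$ transmissions. The length is at most
$$c\lceil n/b\rceil+4n/L\le(\rho+\epsilon^2+o(1))n\le(1+\epsilon+o(1))\rho n.$$

**Case III: $\epsilon<\rho<1-\epsilon$ and $k<4b^2$.** Only finitely many pairs $(k,a)$ occur. Take $N=2^{\lceil L\rceil}$ and $\eta=\epsilon^2$. Condition (4) holds because
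$$(kb-a)L-(b-a)T=(a-\rho b)(T-L)\ge T/2.$$
Apply Lemma III.3 repeatedly to the unserved clients. When fewer than $bN$ remain, send their vectors directly. The length is at most
$$(a/b+\epsilon^2)n+bN\le(\rho+2\epsilon^2+2b/T)n\le(1+2\epsilon+o(1))\rho n.$$
By (5), $2^T\le n^{k/\epsilon}$, so the running time is $n^{O_\epsilon(1)}$. This proves the upper bound in (b).

For (a), take $\epsilon=1/4$, and fix $\Lambda_0>1$ such that Case I gives length at most $3\rho n$ when $\lambda\ge\Lambda_0$. For such $\lambda$, use Case I if $\rho\le1/4$, and send the client vectors otherwise. By (2), the length is at most $4\rho n\le8\Psi$. For $\lambda<\Lambda_0$, the block scheme has length at most $2\Lambda_0\Psi/\log(1+\Lambda_0)$ by (3). ∎

## IV. Constructions for Small Values of $k$ and $n$

Case I spends one transmission per group of $j$ clients, so it only produces ratios of the form $1/j$. Case II produces other ratios, but gives up a constant number of accesses per client, which is too costly when $k$ is small. We now place the clients on the edges of trees instead.

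We use the following observation twice. Consider a random finite family of objects with a symmetric conflict relation. Let $X$ be its size, and let $Y$ be the number of ordered conflicting pairs, where each object conflicts with itself. By Turán's bound, the minimum-degree greedy algorithm finds $\nu\ge X^2/Y$ objects no two of which conflict (with $\nu=0$ if $X=0$). The Cauchy–Schwarz inequality gives
$$\mathbb E\nu\ge(\mathbb EX)^2/\mathbb EY.\tag{6}$$

### A. Small $k$: Proof of Lemma III.3

We seek many copies of one tree that use distinct clients and draw their shared vertices from a small table. Additive relations among the clients may force these copies to reuse clients. The proof removes this obstruction by contracting the edges responsible for it. All implicit constants below depend only on $k$, $b$ and $\eta$.

**Step-1: The tree.** We use a balanced tree of the kind introduced by Bukh and Conlon [5]. Let $\theta=(b-a)/a$. Take the path $0,1,\dots,a$, and attach $\lfloor v\theta\rfloor-\lfloor(v-1)\theta\rfloor$ pendant vertices to each $v\in[a]$. The edge set $E$ has size $b$. Call the vertices in $[a]$ *inner*, and call the other $b+1-a$ vertices *roots*. Then
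$$\text{every }I\subseteq[a]\text{ meets at least }|I|\,b/a\text{ edges.}\tag{7}$$
Distinct maximal intervals of $I$ meet disjoint sets of edges, so it suffices to check $I=\{u+1,\dots,v\}$. This set meets the $|I|$ edges $\{i-1,i\}$ with $i\in I$, and $\lfloor v\theta\rfloor-\lfloor u\theta\rfloor$ pendant edges. If $v=a$, the latter number is at least $|I|\theta$. If $v<a$, it is at least $|I|\theta-1$, and $I$ also meets $\{v,v+1\}$. This proves (7).

Give each edge $k-2$ new vertices of its own, called its *helpers*. Let $R$ be the set of roots and helpers, and let $r=|R|=(k-1)b+1-a$.

**Step-2: Placements.** Split the given vectors into disjoint sets $\mathcal G_e$, $e\in E$, of size $N$. For an assignment $\xi$ of vectors to all vertices, let $g_e(\xi)$ be the sum of the $k$ values at the endpoints and helpers of $e$. Call $\xi$ a *placement* if $g_e(\xi)\in\mathcal G_e$ for all $e$, and let $\Omega$ be the set of placements.

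The *label* of $e$ consists of $g_e(\xi)$ and the values at its helpers. In a placement, it has $Q=N2^{(k-2)T}$ possible values. Because the graph is a tree, a placement is specified uniquely and freely by its labels and its value at any one chosen tree vertex.

For $D\subseteq E$, a *$D$-slice* is the set of placements with prescribed labels on $D$. It has size $M_D=2^TQ^{b-|D|}$. For $S\subseteq R$, let $q_\xi(D,S)$ be the fraction of the $D$-slice of $\xi$ that agrees with $\xi$ on $S$.

Round each $q_\xi(D,S)\in[1/|\Omega|,1]$ up to a power of two. By the pigeonhole principle, there is a set $\Omega^*\subseteq\Omega$ of density at least
$$\beta=(1+\log|\Omega|)^{-2^{b+r}}=T^{-O(1)}$$
on which all rounded values are constant. Denote them by $q(D,S)$, so that
$$q(D,S)/2<q_\xi(D,S)\le q(D,S)\qquad(\xi\in\Omega^*).$$
Call a slice *rich* if $\Omega^*$ has density at least $\beta$ in it. For every $D$, a rich $D$-slice exists. We need three properties.

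- (P1) If $S$ contains a root, then $q(D,S)\le2^{-T}$, with equality if $S$ is a single root.
- (P2) If $S$ consists of helpers of edges outside $D$, then $q(D,S)=2^{-T|S|}$.
- (P3) $q(D\cup\{e\},S)\ge\beta\,q(D,S)/2$.

The first two follow from the description of placements by labels. For (P3), take a rich $(D\cup\{e\})$-slice. Its members in $\Omega^*$ have at least $\beta/q(D\cup\{e\},S)$ distinct restrictions to $S$. Each of these restrictions occupies more than a fraction $q(D,S)/2$ of the enclosing $D$-slice, so there are at most $2/q(D,S)$ of them.

**Step-3: Choosing the edges to contract.** Let $\omega$ be the least power of two exceeding $2^{r+1}rb/(\beta\eta)$, and put $m_i=N\omega^{i-b-r}$. We have $\omega=T^{O(1)}$, while $N$ is exponential in $T$ by (4). Hence, for large $T$,
$$1\le m_0\le\dots\le m_{b+r}=N\le2^T.$$

A *state* is a pair $(D,\Pi)$, where $D\subseteq E$ and $\Pi$ is a partition of $R$ in which each part either contains a root or is a single helper of an edge outside $D$. Its *level* is $i=|D|+r-|\Pi|$, which is less than $b+r$. For $P\in\Pi$, put $p_P=m_i\,q(D,P)$. By (P1) and (P2), $p_P\le1$. The *weight* of the state is $M_D\prod_{P\in\Pi}p_P$.

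The state with $D=\emptyset$ and singleton parts has weight
$$2^TQ^b(m_02^{-T})^r=N^{kb+1-a}\,2^{-(b-a)T}\,\omega^{-r(b+r)}.$$
By (4), this exceeds $N$ for large $T$. Among all states of weight greater than $N$, fix one, $(D,\Pi)$, whose level $i$ is largest.

We have $D\ne E$. Otherwise $M_D=2^T$, and a part $P$ containing a root would bound the weight by $2^Tp_P\le m_i\le N$.

*Claim.* Let $\xi\in\Omega^*$ and $e\notin D$. Let $S$ be a union of parts, possibly empty, and put $p_S=\prod_{P\subseteq S}p_P$. Let $\phi$ be the fraction of the $D$-slice of $\xi$ that agrees with $\xi$ on $S$ and has the same value of $g_e$. Then
$$\phi\le p_S/m_{i+1}.\tag{8}$$

We first show that $q(D,S)\le p_S$. If $S$ is a single part, this follows from $m_i\ge1$. If $S$ contains no root, it follows from (P2) and $m_i\ge1$. Otherwise, merging the parts in $S$ gives a state of higher level and multiplies the weight by at least $q(D,S)/p_S$. By maximality of the level, this factor is less than one.

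Suppose that $S$ contains no root, or omits a helper of $e$. Then, within the slice, $g_e$ is uniform on $\mathcal G_e$ and independent of the values on $S$. In the first case, these are distinct coordinates of the labels. In the second, changing the omitted helper changes $g_e$ freely and preserves both the slice and the values on $S$. Hence $\phi\le q(D,S)/N\le p_S/m_{i+1}$.

Suppose now that $S$ contains a root and all helpers of $e$. Then $g_e$ and the values on $S$ determine the label of $e$, so
$$\phi=q_\xi(D\cup\{e\},S)/Q\le q(D\cup\{e\},S)/Q.$$
Add $e$ to $D$ and merge the parts in $S$. The result is a state of level at least $i+1$. For parts outside $S$, the numbers $p_P$ do not decrease, by (P3) and $\omega\beta/2\ge1$. The weight is therefore multiplied by at least
$$\frac{m_{i+1}\,q(D\cup\{e\},S)}{Q\,p_S}.$$
By maximality, this factor is less than one, and (8) follows.

**Step-4: Choosing the table.** Let $\mathcal F$ be the intersection of $\Omega^*$ with a rich $D$-slice. For each $P\in\Pi$, the members of $\mathcal F$ have at most $2/q(D,P)$ distinct restrictions to $P$. Mark each of them independently with probability $p_P$. Let $Z$ be the sum over $P$ of $|P|$ times the number of marked restrictions to $P$. Then $\mathbb EZ\le2rm_i$.

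Keep a member of $\mathcal F$ if its restrictions to all parts are marked. Say that two placements conflict if they have the same $g_e$ for some $e\notin D$. With $p=\prod_Pp_P$, we have $\mathbb EX=|\mathcal F|p$.

If $S$ is the union of the parts on which two placements agree, both are kept with probability $p^2/p_S$. Summing (8) over the first placement, over $e$ and over $S$ gives
$$\mathbb EY\le|\mathcal F|\,b2^r\,M_D\,p^2/m_{i+1}.$$
By (6) and the choice of $\omega$,
$$\mathbb E\nu\ge\frac{\beta\omega m_i}{b2^r}>\frac{2rm_i}\eta\ge\frac{\mathbb EZ}\eta.$$
Fix an outcome with $Z<\eta\nu$. Its $\nu\ge1$ selected placements give $\nu(b-|D|)$ distinct vectors $g_e(\xi)$, $e\notin D$. These form $\mathcal G'$.

**Step-5: Counting the transmissions.** Choose an assignment $\zeta$ whose labels are the prescribed ones on $D$ and are zero outside $D$. Replace each selected $\xi$ by $\xi+\zeta$. This preserves $g_e$ for $e\notin D$, and makes the two endpoint values of every edge in $D$ equal. Send all vectors that occur in these $\nu$ assignments. They serve $\mathcal G'$.

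At most $Z$ vectors occur at roots and helpers. Consider the spanning forest of the tree with edge set $D$. Each assignment is constant on each of its components. Suppose $c$ components contain no root, and let $I$ be the union of their vertex sets. Exactly $|I|-c$ edges of $D$ meet $I$. By (7) and $|I|\ge c$,
$$b-|D|\ge|I|\,b/a-|I|+c\ge cb/a.$$
The number of transmissions is thus at most
$$Z+c\nu\le\eta\nu+\frac ab\,\nu(b-|D|)\le\Big(\frac ab+\eta\Big)|\mathcal G'|.$$

Finally, $|\Omega|=2^{O(T)}$, so Steps 2 and 3 can be carried out by enumeration. Step 4 needs only independence between parts and pairwise independence within a part. Each $p_P$ is a power of two that is at least $1/|\Omega|$. We can therefore embed $V^P$ in a binary field of size $2^{O(T)}$, and mark $y$ when the first $\log(1/p_P)$ bits of $\alpha_Py+\alpha'_P$ vanish, where $\alpha_P,\alpha'_P$ are independent uniform field elements. Trying all $2^{O(T)}$ choices finds an outcome with $Z<\eta\nu$. ∎

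### B. Small $n$: The Saving over Uncoded Transmission

When $\rho\to1$, Theorem III.1(b) says only that $\tau\sim n$. The next result determines the difference. We make no claim about running time here.

**Theorem IV.1.** *Along any sequence of parameters with $\lambda\to\infty$ and $\log n/\log T\to\infty$,*
$$n-\tau=(1+o(1))(1-\rho)n=(1+o(1))\frac{(k-1)L}{T-L}\,n.$$

**Proof:** The upper bound on $n-\tau$ is proved in Appendix B. If $1-\rho$ is bounded away from zero, the result follows from Theorem III.1(b). Passing to subsequences, we may therefore assume that $\rho\to1$. Then $L=o(T)$ and $1-\rho\sim(k-1)L/T$. Set
$$N=\Big\lfloor\frac n{T^3}\Big\rfloor,\qquad l=\Big\lfloor\log\frac N{T^4}\Big\rfloor,\qquad t=\Big\lceil\frac{T+l}{(k-1)l-2\log T}\Big\rceil.$$
We have $l\sim L$ and $t\sim1/(1-\rho)$. Eventually $2\le t\le T$ and $l\ge4\log T$.

Take $t$ disjoint sets of $N$ unserved clients. A *transversal* consists of one client from each set. We show that some of these clients can be served with a saving of $(1-o(1))/t$ transmissions per client.

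*Case I: more than $T^{2t}$ transversals have the same sum.* The sunflower lemma [7] states that any family of more than $t!(h-1)^t$ sets of size $t$ contains $h$ sets whose pairwise intersections coincide. Apply it with $h=T$ and remove the common intersection. This leaves $T$ disjoint sets of a common size $t'\in[t]$ with a common sum. Their partial sums serve these $Tt'$ clients with at most $T(t'-1)+1$ transmissions. The saving per client is at least $(1-1/T)/t$.

*Case II: every sum arises from at most $T^{2t}$ transversals.* Let $d=\max\{0,T-(k-2)tl\}$ and $p=2^{-d}$. Then $N^{t-1}p\ge T^{2t}$. This follows from the definition of $t$ if $d>0$, and from $l\ge4\log T$ if $d=0$.

Choose a uniformly random affine subspace $c+W$ of codimension $d$. It contains a given point with probability $p$, and two given distinct points with probability at most $p^2$. Keep the transversals whose sums lie in it, and say that two conflict if they intersect. Then
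$$\mathbb EX=N^tp,\qquad \mathbb EY\le N^t\big(T^{2t}p+tN^{t-1}p^2\big)\le(t+1)N^{2t-1}p^2.$$
By (6), some choice gives $\nu\ge N/(t+1)$ disjoint kept transversals.

Write $W$ as a sum of $(k-2)t$ subspaces of dimension at most $l$ (for $k=2$, $W=\{0\}$). Send $c$ and all vectors in these subspaces. This costs at most $1+kt2^l\le1+N/T^2=o(\nu)$ transmissions.

Each chosen transversal satisfies $g_1+\dots+g_t=c+u_1+\dots+u_t$, where every $u_i$ is a sum of $k-2$ table vectors. Let $x_i=\sum_{j\le i}(g_j+u_j)$, so that $x_0=0$ and $x_t=c$. Send $x_1,\dots,x_{t-1}$. Since $g_i=x_{i-1}+x_i+u_i$, we serve $t\nu$ clients with $(t-1+o(1))\nu$ transmissions.

Repeat until fewer than $tN\le n/T^2$ clients remain, and send their vectors directly. The total saving is at least $(1-o(1))n/t=(1-o(1))(1-\rho)n$. ∎

For comparison, when $k$ is a power of two, the worst-case bound for the circuit-removing algorithm of [1, Section V] guarantees a saving of at most $n\log k/(T+1)$. In the range of Theorem IV.1, the optimal saving has order $nk(\log n)/T$.

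## V. Related Work

The model and the bounds in (1) are due to Karmoose et al. [1]. The same access constraint is studied as locality in index coding [9], where the index code itself may also be chosen.

For $k=2$, our problem is the binary analogue of a question of Erdős and Newman [3] on additive bases. Our converse follows their method of comparing the number of sets with the number of bases. The closest earlier construction is that of Alon, Bukh and Sudakov [4]. In our notation, they proved the order-optimal bound $\tau=O(2^{T/2}\log T/T)$ for $k=2$ and $n=\lfloor2^{T/2}\rfloor$. Case I of Section III-A applies their grouping argument and their universal sets to $k-1$ blocks at once. Theorem III.1 covers every $n$ and $k$, and gives the leading constant whenever $\lambda\to\infty$.

The trees in Section IV-A come from Bukh and Conlon [5]. Janzer, Sudakov and Tomon [6] glued such trees along their leaves to find small subgraphs of large average degree, and our construction is modelled on that idea. Here different edges must also represent different clients, and each edge involves $k$ vectors. The contraction argument in Step 3 handles these requirements.

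The quantity $T_k(\mathcal G)$ is also the space of a linear data structure that answers the queries in $\mathcal G$ with $k$ probes. Dvir, Golovnev and Weinstein [8, Lemma 8] show that the worst-case number of probes is $\Theta(T/\log s)$ for space $T^{1+\epsilon}\le s\le(1-\epsilon)n$. This determines the logarithm of the required space up to a constant factor, whereas Theorem III.1 estimates the space itself.

For $n=2^T-1$, a scheme is the column set of a parity-check matrix of a code with covering radius at most $k$. Recent preprints show that binary linear covering codes attain density $1+o(1)$ along a sequence of lengths, for radius two [10] and for every fixed radius [11]; see [12] for an account. Our proofs do not use these results. They imply that, for each fixed $k$, Theorem III.1(c) is asymptotically tight as $\lambda\to0$ along an infinite sequence of values of $T$. When $\lambda\to\infty$, the schemes of Theorem III.1(b) are shorter than any scheme based on a covering code by an unbounded factor.

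## VI. Conclusion

We determined the worst-case length of $k$-limited-access schemes up to absolute constants for all $2\le k\le T\le n<2^T$, and asymptotically for $n=o(T2^{T/k})$. In that range, adapting the transmissions to the clients gives an unbounded gain over schemes that are independent of them. For $n=\Omega(T2^{T/k})$, the worst-case gain is at most a constant factor. The leading constant for $n=\Theta(T2^{T/k})$ is not determined here.

## Appendix A: Proof of Lemma III.2

After removing repetitions, the list contains at most $2^{wj}$ sets. A translate of a listed set meets the translates of that set given by at most $j^2$ shifts. We can therefore greedily fix at least $2^w/j^2$ pairwise disjoint translates of each listed set.

Put each point into $U$ independently with probability $2^{-d}$. Let $F$ be the number of listed sets for which no fixed translate lies in $U$. Then
$$\mathbb EF\le2^{wj}\exp(-2^{w-jd}/j^2)\le(2/\mathrm e^2)^{wj}<1/2.$$
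Hence $F+|U|/2^{w-d+1}$ has expectation less than one.

The fixed translates of each set are disjoint, so the conditional expectations of this variable are sums of explicit products. They can be computed exactly in polynomial time. Decide the points one at a time without increasing the conditional expectation. At the end, $F=0$ and $|U|<2^{w-d+1}$. ∎

## Appendix B: Proof of the Converse Bounds

Every $n$-subset of $V\setminus\{0\}$ is served by some set of exactly $\tau$ vectors. Each such set serves at most $B(\tau)-1$ nonzero vectors. Thus
$$\binom{2^T}\tau\binom{B(\tau)-1}n\ge\binom{2^T-1}n.$$
If $B(\tau)\le2^T$, then $\binom{B(\tau)-1}n\big/\binom{2^T-1}n\le(B(\tau)/2^T)^n$. Also, $\tau\ge T\ge k$ gives $B(\tau)\le(\mathrm e\tau/k)^k$. Writing $\tau=unk/T$, we obtain
$$\log\binom{2^T}\tau\ge n\big(T-\log B(\tau)\big)\ge nk\log\frac\lambda{\mathrm eu}.\tag{9}$$
The first inequality also holds trivially when $B(\tau)>2^T$.

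**Theorem III.1(a).** The left side of (9) is at most $\tau T=unk$, so $\lambda\le\mathrm eu2^u$. Therefore
$$1+\lambda\le2^u(1+\mathrm eu)\le2^u\mathrm e^{\mathrm eu}\le2^{5u},$$
which gives $\tau\ge\Psi/5$.

**Theorem III.1(b).** By part (a), $u\ge\gamma/5$. Hence $\tau=uk2^L\ge\mathrm e2^L$ when $\gamma\ge7$. The left side of (9) is then at most $\tau\log(\mathrm e2^T/\tau)\le\tau(T-L)$. Since $\rho=k\gamma/(T-L)$, this gives
$$\tau\ge\rho n-\frac{nk\log(\mathrm eu)}{T-L}=\rho n\Big(1-\frac{\log(\mathrm eu)}\gamma\Big).\tag{10}$$
If $\tau\ge\rho n$, there is nothing to prove. Otherwise, $u\le2\gamma$ by (2). Then (10) gives $\tau\ge\big(1-\log(2\mathrm e\gamma)/\gamma\big)\rho n$, which suffices for large $\gamma$.

**Theorem III.1(c).** We may assume that $\tau<s$, where $s=\sigma-1$. For $i\le k$, we have $\binom si\ge(s/\tau)^i\binom\tau i$.

The distribution on $\{0,\dots,k\}$ with weights $\binom\tau i$ has mean at least $k/2$, because $\binom\tau{k-i}\ge\binom\tau i$ for $i\le k/2$ and $k\le\tau$. By Jensen's inequality,
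$$2^T>B(s)\ge B(\tau)(s/\tau)^{k/2}.$$
Combining this with (3) and the first inequality in (9), we get
$$2\lambda nk\ge\tau T\ge\frac{nk}2\log\frac s\tau.$$
Hence $\tau\ge2^{-4\lambda}s$.

**Theorem IV.1.** Since $\tau\le n$, we have $\mathrm eu\le\mathrm eT/k\le2T$. By (10),
$$n-\tau\le\frac{(k-1)L+k\log(2T)}{T-L}\,n.$$
As $L/\log T\to\infty$, the right side is $(1+o(1))(1-\rho)n$. ∎
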